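\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Subset-Sum Proof of Finite-Time Convergence of Sequential Minimal
Optimization for One-Class Support Vector Machines With Privileged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textit{Learning Using Privileged Information} (LUPI), a model is trained
with extra features that it will not see at prediction time.
Lange, Smolyakov, and Burnaev~\cite{lange2023} developed a \textit{Sequential
Minimal Optimization} (SMO) algorithm for the one-class Support Vector Machine
of this kind (OC-SVM+), and showed that it stops for every positive tolerance.
In this paper, we prove their theorem in a few lines. In an infinite run the
step lengths would tend to zero. But a short step sends a coefficient to 0 or
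1, and therefore creates no new subset sum of the coefficients modulo~1. This
leaves only finitely many possible lengths for the late steps.
The proof covers all positive semi-definite kernels, feasible starting points,
and choices of violating pairs. It needs neither a limit point nor a case
analysis of the steps that end on a bound. A separate argument gives an
explicit bound on the number of iterations.
\end{abstract}

\section{Introduction} \label{sec_intro}

\subsection{Privileged information}
A training example $x_k$ often comes with a second description $x_k^*$, such as
the result of a later examination, which will be missing for new data.
The LUPI paradigm of Vapnik and Vashist~\cite{vapnik2009} uses both
descriptions to learn a decision rule that depends only on the first.
For anomaly detection, Burnaev and Smolyakov~\cite{burnaev2016} combined it
with the one-class SVM of Sch\"olkopf et al.~\cite{scholkopf2001}.
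The resulting model is called OC-SVM+ (abbreviations are collected in
Appendix~\ref{app_abbr}).

\subsection{Support Vector Machines}
Training a Support Vector Machine amounts to minimizing a convex quadratic
function of the dual coefficients under equality and bound constraints.
Platt's SMO~\cite{platt1999} changes two coefficients at a time.
In its usual form, it continues while some pair violates the optimality
conditions by more than a tolerance $\tau>0$.

A step that reaches the unconstrained minimum along its line lowers the
objective by at least a fixed amount. A step that is \textit{clipped} by a
bound can gain arbitrarily little. The difficulty in proving termination is to
exclude an endless sequence of clipped steps.

\subsection{Paper contribution and structure}
We give a new proof of the finite-time convergence theorem of Lange et
al.~\cite[Theorem~1]{lange2023}, with no additional assumptions.
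The new ingredient is one observation: \textit{modulo 1, a clipped step
replaces two coefficients by their sum and zero}. This description is the same
for the original and the privileged coefficients, and for the lower and the
upper bounds. Together with the standard descent inequality, which we reprove,
it gives the theorem. No earlier convergence result is used.

Section~\ref{sec_relwork} reviews earlier proofs, and Section~\ref{sec_model}
recalls the optimization problem. Section~\ref{sec_smo} describes the algorithm
and states the results. Section~\ref{sec_discussion} compares the arguments,
and Section~\ref{sec_conclusion} concludes. The proofs are in
Appendix~\ref{app_proofs}.

\section{Related work} \label{sec_relwork}

\subsection{Privileged information}
SMO algorithms for the supervised SVM with privileged information are due to
Pechyony et al.~\cite{pechyony2010}. Their analysis follows Bordes et
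al.~\cite{bordes2005}, where a second tolerance forbids very short steps.
The algorithm of Lange et al.~\cite{lange2023} for OC-SVM+ has no such
safeguard, and its termination is derived from four lemmas and a proposition.
The iterates are first shown to converge. The pairs that are selected
infinitely often are then located on the edges of a triangle or a square.
Finally, each such pair is shown to force further ones, which requires
infinitely many examples.

\subsection{SMO in SVM models}
That scheme comes from Keerthi and Gilbert~\cite{keerthi2002}, whose proof for
the supervised SVM was completed by Takahashi and Nishi~\cite{takahashi2005}.

L\'opez and Dorronsoro~\cite{lopez2012} gave a simpler analysis of the
asymptotic convergence of SMO. It rests on a bound for the number of
consecutive clipped steps (we follow the account in Torres-Barr\'an et
al.~\cite[Section~3.3]{torres2020}).
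For the pairwise Frank--Wolfe method, Lacoste-Julien and
Jaggi~\cite{lacoste2015} bound this number by dividing the clipped steps into
\textit{drop steps}, which shrink the support, and \textit{swap steps}, which
permute the coefficients. Their bound is factorial in the number of
coefficients; see also Giang-Tran et al.~\cite[Lemma~7]{giang2026}.
This counting can be adapted to OC-SVM+, and it is the shortest earlier route
to the theorem that we know. The works \cite{lopez2012, lacoste2015} are the
closest to ours.

Iteration bounds for particular rules of pair selection were obtained by Hush
et al.~\cite{hush2006} and by List and Simon~\cite{list2009}.
For the most violating pair rule, Ramesh et al.~\cite[Section~3.1]{ramesh2023}
raise the possibility of exponentially many clipped steps.

\section{One-class SVM with privileged information} \label{sec_model}
Let $(x_k,x_k^*)$, $k=1,\ldots,l$, be the training examples, let $K$ and $K^*$
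be positive semi-definite kernels, and let $0<\nu<1$ and $\gamma>0$.
Define the $l\times l$ matrices
\[
  G_{km}=\frac{K(x_k,x_m)}{\nu l},\qquad
  G^*_{km}=\frac{K^*(x_k^*,x_m^*)}{\gamma}.
\]
The dual problem of OC-SVM+ is
\begin{equation} \label{dual}
\begin{aligned}
  \min_{\alpha,\delta}\quad
    & F=\alpha^\top G\alpha+(\alpha-\delta)^\top G^*(\alpha-\delta),\\
  \text{s.t.}\quad
    & \textstyle\sum_k\alpha_k=\sum_k\delta_k=\nu l,\\
    & \alpha_k\ge0,\quad 0\le\delta_k\le1.
\end{aligned}
\end{equation}
The vectors $f=G\alpha$ and $f^*=G^*(\alpha-\delta)$ hold the values of the
decision and correcting functions, without their intercepts.

We join the two \textit{blocks} of coefficients into one vector
$z=(\alpha,\delta)\in\mathbb{R}^{2l}$. Its bounds are $0\le z_k\le u_k$, where
$u_k=\infty$ in the first block and $u_k=1$ in the second.
Then $F(z)=z^\top Qz\ge0$ for all $z$, where
\begin{equation} \label{Q}
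  Q=\begin{pmatrix}G+G^*&-G^*\\-G^*&G^*\end{pmatrix},\qquad
  Qz=\begin{pmatrix}f+f^*\\-f^*\end{pmatrix}.
\end{equation}

\section{SMO algorithm for OC-SVM+} \label{sec_smo}

\subsection{Optimization subproblems}
A \textit{pair} $(p,q)$ consists of two distinct indices from the same block.
With $e_k$ denoting the coordinate vectors, put
\[
  d=e_p-e_q,\qquad v=d^\top Qz,\qquad \kappa=d^\top Qd.
\]
Moving an amount $\lambda$ from $z_p$ to $z_q$ preserves both equality
constraints, and
\begin{equation} \label{parabola}
  F(z)-F(z-\lambda d)=\lambda(2v-\lambda\kappa).
\end{equation}
We fix a number $L>0$ such that $\kappa\le L$ for all pairs.

\subsection{Violating pairs}
A pair is \textit{$\tau$-violating} at a feasible $z$ if
\[
  z_p>0,\qquad z_q<u_q,\qquad v>\tau.
\]
A feasible vector with no such pair is a \textit{$\tau$-approximate solution}
of \eqref{dual}.

\subsection{Optimization descents}
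A \textit{step} on a $\tau$-violating pair is the update
\begin{equation} \label{step}
  z^{\mathrm{new}}=z-\lambda d,\qquad
  \lambda=\min\Big\{\frac{v}{\kappa},\ z_p,\ u_q-z_q\Big\}.
\end{equation}
We call $\lambda$ its \textit{length}. The step is \textit{clipped} if
$\lambda=\min\{z_p,\,u_q-z_q\}$. In that case $z_p^{\mathrm{new}}=0$ or
$z_q^{\mathrm{new}}=u_q=1$.

\begin{lemma} \label{lemma_descent}
The step \eqref{step} is well defined, has positive length, and preserves
feasibility. Moreover,
\begin{enumerate}
  \item[(a)] $F(z)-F(z^{\mathrm{new}})>\tau\lambda$;
  \item[(b)] if $\lambda\le\tau/L$, then the step is clipped.
\end{enumerate}
\end{lemma}

These facts are standard. Part (a) is the descent inequality of Keerthi and
Gilbert~\cite{keerthi2002}, which is also Lemma~2 in \cite{lange2023}.

\subsection{Optimization algorithm}
We consider every algorithm of the following form.
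\begin{enumerate}
  \item Start from any feasible vector $z(0)$.
  \item While a $\tau$-violating pair exists, choose any such pair and perform
        the step \eqref{step}.
\end{enumerate}

The algorithm of Lange et al.~\cite{lange2023} has this form.
In their notation, $\Delta f_{ij}=f_i-f_j$ and $K_{ij}=G_{ii}-2G_{ij}+G_{jj}$,
and likewise with stars. By \eqref{Q}, their two updates are the following
instances of \eqref{step}:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
          & \alpha\text{-step}(i,j)       & \delta\text{-step}(m,n)\\ \hline
  (p,q)   & (i,j)                         & (l+n,\ l+m)\\
  v       & \Delta f_{ij}+\Delta f^*_{ij} & \Delta f^*_{mn}\\
  \kappa  & K_{ij}+K^*_{ij}               & K^*_{mn}\\
  \lambda & -t                            & s
\end{array}
\]
Their caching and shrinking rules only decide which $\tau$-violating pair is
chosen. Each pass of their main loop either performs one step, or finds no
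violation in the whole sample and exits. As in \cite{lange2023}, arithmetic is
assumed exact.

\subsection{Finite-time convergence}

\begin{theorem}[Lange et al.~\cite{lange2023}] \label{theorem_main}
For every $\tau>0$, every feasible starting vector, and every choice of
$\tau$-violating pairs, SMO for OC-SVM+ reaches a $\tau$-approximate solution
after finitely many steps.
\end{theorem}

The proof (see Appendix~\ref{app_proofs}) follows the subset sums of the
coefficients modulo~1. They form the finite set
\[
  A(z)=\Big\{\sum_{k\in S}z_k \bmod 1 \ \Big|\ S\subseteq\{1,\ldots,2l\}\Big\}
  \subset\mathbb{R}/\mathbb{Z}.
\]

\begin{lemma} \label{lemma_sums}
If a step is clipped, then $A(z^{\mathrm{new}})\subseteq A(z)$.
\end{lemma}

Up to sign and modulo 1, the length of a clipped step is a coefficient, and so
it is a subset sum. Thus Lemma~\ref{lemma_sums} prevents the lengths of
consecutive clipped steps from tending to zero. By
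Lemma~\ref{lemma_descent}, an infinite run would require exactly that.

\subsection{Number of iterations}
The next result supplements Theorem~\ref{theorem_main} and is not used in its
proof. It comes from a different and somewhat longer argument.

\begin{proposition} \label{prop_bound}
In the setting of Theorem~\ref{theorem_main}, any $2l^2+1$ consecutive steps
have total length greater than $\tau/L$. Consequently, the number of steps is
less than
\begin{equation} \label{bound}
  (2l^2+1)\Big(1+\frac{L\,F(z(0))}{\tau^2}\Big).
\end{equation}
\end{proposition}

For example, suppose that $K(x,x)\le1$ and $K^*(x^*,x^*)\le1$, as for Gaussian
kernels. Then all kernel values lie in $[-1,1]$. We may take
$L=4/(\nu l)+4/\gamma$, and $F\le\nu l+4(\nu l)^2/\gamma$ on the feasible set.
Under the scaling $\gamma=\gamma_0l$ used in the speed tests of
\cite{lange2023}, this gives
\[
  L\,F(z(0))\le4\,(1+\nu/\gamma_0)(1+4\nu/\gamma_0).
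\]
So for fixed $\nu$ and $\gamma_0$, and for $\tau\le1$, the algorithm makes
$O(l^2/\tau^2)$ steps under every caching rule.

\section{Discussion and future work} \label{sec_discussion}
Our proof of Theorem~\ref{theorem_main} shares its first move with
\cite{lopez2012, lacoste2015}: descent disposes of the unclipped steps.
The principle that progress in discrete amounts forces termination is also
classical, as in the Ford--Fulkerson method with integer
capacities~\cite{ford1962}. Here the coefficients are arbitrary real numbers,
and the discreteness comes from Lemma~\ref{lemma_sums}. To our knowledge, this
invariant has not been applied to SMO before.

The simplification is in the treatment of clipped steps.
Compared with \cite{lange2023, keerthi2002, takahashi2005}, there is no limit
vector, no study of edges and corners, and no chain of recurring pairs.
The drop-and-swap method also avoids these, but its adaptation to \eqref{dual}
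has three stages:
\begin{enumerate}
  \item a case check, over the bounds at which the two coefficients may start,
        that a clipped step either exchanges them or reduces the number of
        coefficients strictly between their bounds;
  \item a bound on the number of steps of the second kind;
  \item a count of permutations, with strict descent excluding repetitions,
        for the steps of the first kind.
\end{enumerate}
The single inclusion in Lemma~\ref{lemma_sums} replaces all three.

The inclusion also needs less structure. The first stage above relies on the
two coefficients having the same upper bound. With upper bounds $2$ and $1$,
the clipped step $(3/2,\,0)\to(1/2,\,1)$ is of neither kind.
Our proof uses only that the finite bounds are integers, so it covers this
situation as well.

We do not know whether the factor $l^2$ in \eqref{bound} is necessary.
It would be useful to decide this, in particular for the most violating pair
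rule.

\section{Conclusion} \label{sec_conclusion}
Finite-time convergence of SMO for OC-SVM+ follows from two elementary facts:
the step lengths have a finite sum, and clipped steps create no new subset sums
modulo~1. Neither fact depends on the initialization, the caches, or the order
in which violating pairs are selected.

\appendices

\section{Abbreviations} \label{app_abbr}
\begin{center}
\begin{tabular}{ll}
\hline
LUPI    & Learning Using Privileged Information\\
OC-SVM+ & One-class SVM with privileged information\\
SMO     & Sequential Minimal Optimization\\
SVM     & Support Vector Machine\\
\hline
\end{tabular}
\end{center}

\section{Proofs} \label{app_proofs}

\begin{proof}[Proof of Lemma~\ref{lemma_descent}]
Since $Q$ is positive semi-definite, $\kappa=0$ would give $Qd=0$ and $v=0$.
Hence $\kappa>0$, and \eqref{step} defines a feasible step with $\lambda>0$.
As $\lambda\kappa\le v$, the decrease \eqref{parabola} is at least
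$\lambda v>\tau\lambda$, which is (a). Part (b) holds because
$v/\kappa>\tau/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_sums}]
The step makes one of $z_p$, $z_q$ an integer and preserves their sum.
Modulo 1, their new values are therefore $0$ and $z_p+z_q$, in some order.
So the new sum over any set $S$ is congruent to the old sum over
$S\setminus\{p,q\}$ or over $S\cup\{p,q\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_main}]
Suppose that the algorithm never stops. Since $F\ge0$,
Lemma~\ref{lemma_descent}(a) shows that the step lengths have a finite sum, so
they tend to zero. By Lemma~\ref{lemma_descent}(b), all steps from some iterate
$y$ onward are clipped. By Lemma~\ref{lemma_sums}, every coefficient from then
on lies in $A(y)$ modulo~1. Each of these steps has length $z_p$ or $1-z_q$,
which lies in the finite set $A(y)\cup(-A(y))$ modulo~1. But a sequence of
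positive numbers tending to zero takes infinitely many values modulo~1, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_bound}]
Consider consecutive steps that start at an iterate $y$ and have total length
at most $\tau/L$. We show that there are at most $2l^2$ of them.
All are clipped, by Lemma~\ref{lemma_descent}(b).

Put $g=Qy$. The Cauchy--Schwarz inequality for $Q$ gives $|d^\top Qd'|\le L$
for the directions $d$, $d'$ of any two pairs. So if one of our steps uses the
pair $(p,q)$ at the iterate $z$, then
\[
  g_p-g_q=d^\top Qz+d^\top Q(y-z)>\tau-L\cdot\frac{\tau}{L}=0.
\]
In each block, give the indices distinct ranks $r_k\in\{1,\ldots,l\}$ in
increasing order of $g_k$, breaking ties arbitrarily. Then $r_p>r_q$ at each of
our steps. Define the integer
\[
  W(z)=\sum_{k:\ z_k>0}r_k+\sum_{k:\ z_k<u_k}(l+1-r_k).
\]

In the first sum, only $p$ can leave and only $q$ can enter.
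If $q$ enters, then $z_q=0$, so $u_q-z_q=u_p\ge z_p$. The clipped step then has
length $z_p$, and $p$ leaves.

In the second sum, only $q$ can leave and only $p$ can enter.
If $p$ enters, then $z_p=u_p=u_q\ge u_q-z_q$. The clipped step then has length
$u_q-z_q$, and $q$ leaves.

Since $r_p>r_q$, each sum strictly decreases whenever its index set changes.
A clipped step changes at least one of the two index sets, so it lowers $W$ by
at least 1. Each of the $2l$ indices contributes between $1$ and $l+1$ to $W$.
Hence there are at most $2l^2$ steps, which proves the first assertion.

By Lemma~\ref{lemma_descent}(a), every group of $2l^2+1$ consecutive steps now
lowers $F$ by more than $\tau^2/L$. Since $F\ge0$, a run contains at most
$L\,F(z(0))/\tau^2$ disjoint complete groups, and \eqref{bound} follows.
\end{proof}

\end{document}
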